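# A Dichotomy for Influence Maximization with Set-Level Activation Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *set-level cascade*, an inactive node fires with a probability that depends on which of its in-neighbors fired in the previous step. The independent cascade (IC) model is the product case. Other cases arise as optimistic models in online influence maximization, where they are handed to an offline approximation oracle. We ask: *for which set-level rules does such an oracle exist?* For every family of rules that includes OR nodes and single probabilistic edges, we prove that either a sequential greedy algorithm is a $1/50$-approximation, or approximation within $n^{1-\varepsilon}$ is NP-hard. The classical ratio $1-1/e$ survives only if every rule is an IC rule. The hard side contains every nonlinear dose–response law at low intensity. It also contains the optimistic model of Agarwal et al. (2026), even when all of its rules are monotone and submodular. We leave open whether some non-IC family lies on the easy side.

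## 1. Introduction

Suppose that two friends of a user adopt a product. Does it matter whether they do so on the same day? Under the IC model it does not, because each friend makes one independent attempt. As a result, the expected spread is monotone and submodular, and greedy seeding achieves the ratio $1-1/e-\varepsilon$ (Kempe et al., 2003), which is optimal (Feige, 1998). The standard extensions of this guarantee keep the indifference to timing (Kempe et al., 2005; Mossel & Roch, 2010).

Agarwal et al. (2026) recently used a model that gives it up. To learn from node-level feedback, their algorithm NODE-GLB assigns to each node $v$ and each set $A$ of simultaneously firing in-neighbors the optimistic probability

$$\widehat P_{A,v}=1-\exp\big(-\mathbf 1_A^\top\widehat{\boldsymbol\theta}_v-\beta\|\mathbf 1_A\|_{\mathbf M_v^{-1}}\big),\qquad \widehat{\boldsymbol\theta}_v\ge0,\ \ \mathbf M_v\succ0. \tag{1}$$

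The bonus is not additive in $A$. Their regret bound assumes an approximation oracle for the resulting process, and their Appendix C offers the greedy algorithm, without proof, as an oracle for arbitrary set-level probabilities. Processes of this kind are also classical in epidemiology. In the model of Greenwood (1931), any number of simultaneous exposures carries the same risk as one. These examples lead to our question:

*For which set-level activation probabilities can influence be approximately maximized?*

We show that only two regimes occur, a universal constant and essentially no approximation at all, and that (1) belongs to the second.

### 1.1. Problem Setup

**Set-Level Cascades.** A *rule* of arity $d$ is a map $P:2^{[d]}\to[0,1]$ with $P(\emptyset)=0$. It is an *IC rule* if $1-P(A)=\prod_{i\in A}(1-P(\{i\}))$ for all $A$. A *network* is a directed graph on $n$ nodes in which each node $v$ has a rule $A\mapsto P_{A,v}$ on its in-neighborhood $N(v)$.

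The seeds $S_0$ fire at time $0$. If $S_\tau$ is the set of nodes firing at time $\tau$, then each node $v$ that has not yet fired does so at time $\tau+1$ with probability $P_{N(v)\cap S_\tau,v}$, independently. Only *newly* active neighbors count, as in Sections 2.2 and D.1 of Agarwal et al. (2026). We write $f(S_0)$ for the expected number of nodes that fire, and $\mathtt{OPT}=\max_{|S|\le k}f(S)$.

An *OR node*, of any arity, fires with certainty on every nonempty set. A *coin* is a node of arity one with an arbitrary probability. Both follow IC rules. A *family* $\mathcal F$ is any set of rules, finite or infinite, that contains all OR nodes and coins. The problem $\mathrm{IM}(\mathcal F)$ is influence maximization on networks with rules from $\mathcal F$. Our algorithm only needs to sample from the rules. Our hardness results hold already for estimating $\mathtt{OPT}$.

**Gadgets.** A *gadget* is an $\mathcal F$-network with some input nodes of in-degree zero and one output node. A *schedule* $t$ gives each input a firing time in $\mathbb N\cup\{\infty\}$, and its *support* is the set of inputs with finite times. The *response* $\Phi(t)$ is the probability that the output ever fires. The *timing ratio* $r(\mathcal F)$ is the least $r$ such that $\Phi(t')\le r\,\Phi(t)$ for all gadgets and all schedules $t,t'$ with the same support. It is $\infty$ if there is no such $r$.

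**Definition 1.1.** A *$\delta$-AND gate* is a two-input gadget whose response is at least $1-\delta$ whenever both inputs fire, at any times, and at most $\delta$ when only one fires. A family is *wild* if it has $\delta$-AND gates for all $\delta>0$, and *tame* otherwise.

### 1.2. Main Results and Techniques

Our main theorem says that AND gates are the only obstacle to a constant-factor oracle.

**Theorem 1.2** (Dichotomy). *Let $\mathcal F$ be any family.*

*(a) If $\mathcal F$ is tame, then Algorithm 1 runs in polynomial time and, with high probability, returns a set $S$ with $|S|\le k$ and $f(S)\ge\mathtt{OPT}/50$.*

*(b) If $\mathcal F$ is wild, then for every $\varepsilon>0$ it is NP-hard to approximate $\mathrm{IM}(\mathcal F)$ within $n^{1-\varepsilon}$, even on networks of bounded in-degree.*

The classical ratio characterizes the IC model.

**Theorem 1.3.** *If $\mathcal F$ contains a rule that is not an IC rule, then for some $c>0$ it is NP-hard to achieve the ratio $1-1/e-c$ for $\mathrm{IM}(\mathcal F)$.*

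Wildness can often be read off from the rules.

**Theorem 1.4.** *(a) Every family with $r(\mathcal F)>4$ is wild.*

*(b) Let $h:\mathbb N\to[0,\infty)$ be nonlinear with $h(0)=0$. For all sufficiently small $\eta>0$, every family that contains the rules $A\mapsto1-e^{-\eta h(|A|)}$ of all arities is wild.*

For example, Greenwood's rules with risk $p<1/4$ are wild: many exposures succeed with probability $p$ when simultaneous, and with probability near $1$ when separated.

For the model (1), call $\beta\|\mathbf 1_{\{u\}}\|_{\mathbf M_v^{-1}}$ the *width* of the edge $(u,v)$.

**Theorem 1.5.** *Consider influence maximization under (1), and fix $\varepsilon>0$.*

*(a) Approximation within $n^{1-\varepsilon}$ is NP-hard, even on acyclic graphs of bounded in-degree with every $\widehat{\boldsymbol\theta}_v=0$ and every $\mathbf M_v$ a multiple of the identity.*

*(b) Fix $c\in(0,1)$. On graphs with $O(n)$ edges, all of width at most $n^{-c}$, discarding the bonuses gives an $O(n^{1-c})$-approximation, and approximation within $n^{1-c-\varepsilon}$ is NP-hard.*

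The closest earlier result is due to Schoenebeck & Tao (2017). They prove $n^{\tau}$-hardness, with a rule-dependent $\tau>0$, for a class of threshold rules in which the second active neighbor helps more than the first. Their hardness comes from synergy in the rule. In Theorem 1.5(a), every rule has the form $1-e^{-\eta_v\sqrt{|A|}}$, which is monotone and submodular. Applied to cumulative sets of active neighbors, the same functions would give a submodular spread (Mossel & Roch, 2010). Our hardness therefore comes from timing alone.

*Remark* 1.6 (Scope). We do not know whether a tame non-IC family exists. The theorems hold either way. Theorem 1.5 and Proposition 2.1 refute the oracle claim in Appendix C of Agarwal et al. (2026). They do not affect the regret bound that is conditional on an oracle. Nor do they rule out efficient learners of other kinds, such as that of Pasteris et al. (2024).

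**Our Techniques.** A node fires only once. An early signal can thus use up a group of nodes and force its own timing on them. If this timing is the less effective one, the early signal inhibits a later signal, and two inhibitions in a row make an AND gate. We show that sufficiently strong synergy can also be amplified into an AND gate. In a tame family, timing therefore changes the spread by at most a factor of four, and the spread is approximately subadditive.

The remaining step uses the absence of memory. After a cascade ends, what is left is again a network of the same family. Subadditivity of these leftover networks is the property that a greedy analysis needs.

## 2. Our Algorithm

### 2.1. Why Ordinary Greedy Fails

Ordinary greedy repeatedly adds the node with the largest marginal gain in $f$.

**Proposition 2.1.** *For every $k$, there is an instance of (1) on which ordinary greedy, with exact values of $f$, obtains less than $5\,\mathtt{OPT}/k$.*

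*Proof.* Take $k$ disjoint directed paths, each of $k^2$ OR nodes. Each path has $L$ sinks, which have all of its nodes as in-neighbors and follow the rule $1-\exp(-\sqrt{|A|}/k^2)$. One more node $x$ points to every path node and to $L$ private OR nodes. Let $L$ be large.

Seeding the first node of each path exposes every sink $k^2$ separate times, so $\mathtt{OPT}\ge(1-1/e)kL$. Greedy begins with $x$, since $f(\{x\})\ge L$ and every other node has spread at most $k^2+(1-1/e)L$. Once $x$ is a seed, all path nodes fire at time $0$ or $1$, so each unseeded sink fires with probability at most $2/k$. The final spread is at most $3L+k^3+k$, and $3/(1-1/e)<5$.

To obtain the form (1), replace each OR rule by $1-e^{-\eta\sqrt{|A|}}$ with $\eta$ sufficiently large. $\square$

### 2.2. Sequential Greedy

For sets $X_1,\dots,X_j$, define the *sequential spread* $F(X_1,\dots,X_j)$ as follows. Seed $X_1$ and let the cascade finish, then seed the inactive nodes of $X_2$, and so on. The value of $F$ is the expected number of nodes that fire in total. Thus $F(X)=f(X)$, and appending a set never decreases $F$. We identify nodes with singletons.

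---

**Algorithm 1** SEQUENTIAL-GREEDY

1. Let $\vec S$ be the empty sequence.
2. Repeat $k$ times: estimate $F(\vec S,u)$ for every node $u$ to additive error $1/(1000k)$, and append the node with the largest estimate to $\vec S$.
3. Return the set $S$ of nodes in $\vec S$.

---

The returned nodes are seeded simultaneously. The sequential process is used only to choose them. By Hoeffding's inequality, $O(n^2k^2\log n)$ simulations per estimate make all estimates accurate with high probability.

## 3. Approximation Analysis

Responses do not change when a schedule is shifted in time. Also, a gadget with $s$ nodes falls silent within $s$ steps unless another input fires. Hence, when inputs are far enough apart, only their order matters. We write $\Phi[I]$ for the response when the inputs in $I$ fire far apart, in the order of their indices.

The analysis rests on two lemmas, which are proved in Section 3.1.

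**Lemma 3.1** (Timing Lemma). *If $\mathcal F$ is tame, then $r(\mathcal F)\le4$.*

**Lemma 3.2** (Thinning Lemma). *Let $\mathcal F$ be tame. Fix a gadget and put $\sigma=\sum_i\Phi[\{i\}]$. If $I_z$ contains each input independently with probability $1-e^{-z}$, then*

$$\mathbb E\,\Phi[I_z]\le z\sigma\qquad\text{for all }z>0. \tag{2}$$

*In particular, every two-input gadget satisfies*

$$\Phi[\{1,2\}]\le\tfrac32\big(\Phi[\{1\}]+\Phi[\{2\}]\big). \tag{3}$$

*Proof of Theorem 1.2(a).*

**Step 1: From gadgets to networks.** Given a network, add for each node $u$ an input $x_u$ and an OR node $u'$ fed by $u$ and $x_u$. Move the original out-edges of $u$ to $u'$. Firing $x_u$ now plays the role of seeding $u$, and the primed nodes reproduce the cascade at half speed. Taking each primed node in turn as the output expresses $F$ as a sum of responses.

Repeated occurrences of a seed have no effect and can be dropped. So, by Lemma 3.1,

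$$F(X_1,\dots,X_j)\le4F(Y_1,\dots,Y_\ell)\quad\text{whenever }\textstyle\bigcup_iX_i=\bigcup_iY_i. \tag{4}$$

**Step 2: Subadditivity.** Fix an order on the nodes. Split a set $O$ into $X$ and $Y$ by independent fair coin flips. List each part in the fixed order, and let $\pi=(\vec X,\vec Y)$.

Using paths of OR nodes as delay lines, let one new input trigger the sequence $\vec X$ and another trigger $\vec Y$. Then (3) gives $F(\pi)\le\frac32(F(\vec X)+F(\vec Y))$. Applying (2) with $z=\ln2$ to each part yields

$$\mathbb E\,F(\pi)\le C\sum_{o\in O}F(o),\qquad C=3\ln2. \tag{5}$$

**Step 3: Leftover networks.** Let $O$ be optimal, and let $\vec S$ be the current sequence. Condition on the set $R$ activated by $\vec S$. Because rules have no memory, later cascades run as in the $\mathcal F$-network in which the nodes of $R$ have arity zero and are never seeded. The restriction of $\pi$ to $O\setminus R$ has the form required in Step 2. We apply (5) in this network and average over $R$:

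$$\mathbb E\,F(\vec S,\pi)-F(\vec S)\le C\sum_{o\in O}\big(F(\vec S,o)-F(\vec S)\big).$$

By (4), $F(\vec S,\pi)\ge F(O,\vec S)/4\ge\mathtt{OPT}/4$. Some node therefore has gain at least $(\mathtt{OPT}/4-F(\vec S))/(Ck)$, and the chosen node loses at most $2/(1000k)$ against it. After $k$ steps, using $\mathtt{OPT}\ge1$,

$$F(\vec S)\ge(1-e^{-1/C})\,\mathtt{OPT}/4-0.002\ge0.093\,\mathtt{OPT}.$$

A last application of (4) gives $f(S)\ge F(\vec S)/4>\mathtt{OPT}/50$. $\square$

### 3.1. Proof of the Timing and Thinning Lemmas

We compose gadgets without feedback, turning an input into an OR node when we feed it. To *boost* a gadget with gain $g>0$, feed the same inputs to $m\ge g$ independent copies, pass each output through a coin of probability $g/m$, and join the coins in an OR node. The new response is $1-(1-g\Phi/m)^m$, which tends to $1-e^{-g\Phi}$ uniformly as $m\to\infty$. This gives a test for wildness.

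> **(W)** Suppose that for arbitrarily large $K$, some two-input gadget has response at least $b>0$ whenever both inputs fire, and at most $b/K^2$ when only one does. Then $\mathcal F$ is wild.

Indeed, boosting with gain $K/b$ makes these responses at least $1-e^{-K}$ and at most $1/K$, respectively.

**Step 1: Switches.** Suppose a gadget has schedules $t,t'$ with the same support and responses $a=\Phi(t)<b=\Phi(t')$. Let $L$ be the largest finite entry of $t$. Create new inputs $x$ and $y$. Feed each old input $i$ in the support by a path of length $t_i+1$ from $x$ and a path of length $L+t'_i+1$ from $y$.

If $x$ fires no later than $y$, or $x$ fires alone, then the old inputs fire according to a shift of $t$, and the response is $a$. If only $y$ fires, the response is $b$. We call this gadget a *switch*.

Now boost a switch with gain $g$, and suppose the result has $s$ nodes. Feed its output to the $x$-input of a second, unboosted switch. Feed $y$ to the $y$-input of the second switch through a path of length $s+1$. In each case below, the output of the boosted switch, if it fires, reaches the second switch no later than $y$ does. With $p=1-e^{-ga}$ and $q=1-e^{-gb}$, the responses of this *double switch* can be made arbitrarily close to

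$$\begin{array}{ll}pa+(1-p)b&\text{if both inputs fire and }t_x\le t_y,\\ pa&\text{if only }x\text{ fires},\\ qa+(1-q)b&\text{if only }y\text{ fires}.\end{array} \tag{6}$$

From now on, let $\mathcal F$ be tame.

**Step 2: The timing ratio is finite.** Otherwise, for any $K$ we can find $a\le b/K^2$ with $b>0$. Take $g=K/b$, so that $p\le1/K$ and $1-q=e^{-K}$. The first value in (6) is at least $(1-1/K)b$, and the other two are $O(b/K^2)$. Join the double switch by an OR node to a copy with $x$ and $y$ exchanged. This covers both orders of arrival, so (W) contradicts tameness.

**Step 3: Proof of Lemma 3.2.** Call a two-input gadget *balanced* if $\Phi(0,\infty)=\Phi(\infty,0)>0$, and call $\Phi(0,0)/\Phi(0,\infty)$ its *contrast*. Let $\Lambda$ be the supremum of the contrasts of balanced gadgets. Two fair coins feeding an OR node show that $\Lambda\ge3/2$. Moreover, $\Lambda<\infty$ by (W), since $\Phi(t)\ge\Phi(0,0)/r(\mathcal F)$ whenever both inputs fire.

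Fix the gadget $\Gamma$ in the lemma, and let $\psi(z)=\mathbb E\,\Phi[I_z]$. The function $\psi$ is continuous, and $\psi(z)/z\to\sigma$ as $z\to0$. Either $\psi$ vanishes identically or it is positive on $(0,\infty)$. We may assume the latter. We claim that

$$\psi(\Lambda z)\le\Lambda\,\psi(z)\qquad\text{for all }z>0. \tag{7}$$

Take a balanced gadget with contrast close to $\Lambda$ and single-input response $a$. Boost it with gain $z/a$. The result is balanced. Its response is close to $1-e^{-z}$ on one input and close to $1-e^{-\Lambda z}$ on two simultaneous inputs.

Feed each input of $\Gamma$ from its own independent copy of this boosted gadget, with all copies sharing the same two inputs. In the situations just considered, each copy fires within a bounded time or not at all. Long delay lines therefore make the inputs of $\Gamma$ fire far apart and in index order. The composite gadget is balanced, and its contrast can be made arbitrarily close to $\psi(\Lambda z)/\psi(z)$. This contrast is at most $\Lambda$, which proves (7).

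Iterating (7) gives $\psi(z)\le\Lambda^j\psi(z\Lambda^{-j})$, and the right side tends to $z\sigma$. This is (2).

For two inputs, put $\rho=1-e^{-z}$. Then (2) reads

$$\rho^2\,\Phi[\{1,2\}]+\rho(1-\rho)\sigma\le\big(\rho+\rho^2/2+O(\rho^3)\big)\sigma,$$

and letting $\rho\to0$ gives (3).

**Step 4: Proof of Lemma 3.1.** Suppose that $b>4a$ in Step 1. Choose $g$ with $e^{-gb}=0.6^4$, so that $q=0.8704$ and $p\le0.4$. The first value in (6), minus $3/2$ times the sum of the other two, equals

$$(1-p)b-\tfrac12pa-\tfrac32qa-\tfrac32(1-q)b\ \ge\ (0.6-0.05-0.3264-0.1944)\,b>0.$$

This contradicts (3). $\square$

*Remark* 3.3. Theorem 1.4(a) is the contrapositive of Lemma 3.1. All constructions in this subsection preserve acyclicity, so the argument can be run with acyclic gadgets only. An acyclic gadget with $b>4a$ therefore yields acyclic AND gates.

## 4. Hardness Results

### 4.1. Wild Families

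Seeds may be placed inside a gate, and a gate with one firing input may have many active nodes. The reduction must confine both effects.

*Proof of Theorem 1.2(b).* Given a $\delta$-AND gate $\Gamma$, join two independent copies of $\Gamma(\Gamma(x,y),\Gamma(x,y))$ by an OR node. With both inputs, this fails with probability at most $(3\delta)^2$. With one input, it fires with probability at most $2(\delta^2+2\delta\cdot\delta)$. It is thus a $9\delta^2$-AND gate. Starting from $\delta=1/18$ and iterating $\lceil\log_2\nu\rceil$ times gives a $2^{-\nu}$-AND gate of size $O(\nu^3)$ and bounded in-degree.

Take a VERTEX COVER instance with $\nu$ vertices and budget $k\le\nu$. Create a node for each vertex. For each edge, create an OR node fed by its two endpoints. A *unit* is a binary tree of $2^{-\nu}$-AND gates that computes the AND of a list of nodes. A *committee* consists of $k+1$ disjoint units.

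Arrange $B$ committees in a binary tree, where $B$ is a large constant power of $\nu$. Each unit of the root committee reads all edge nodes. Each other unit reads the $k+1$ outputs of its parent committee. Committees have size $\nu^{O(1)}$, with an exponent independent of $B$, so $n\le B\nu^{O(1)}$. With probability at least $1-n2^{-\nu}$, every gate that contains no seed is correct.

If there is a vertex cover of size $k$, seed it. When all gates are correct, every committee fires. Hence $\mathtt{OPT}\ge B/2$ for large $\nu$.

Otherwise, fix any $k$ seeds. Some edge node stays silent, because replacing each seeded edge node by an endpoint would otherwise give a cover. Every committee has a unit that contains no seed. When the gates are correct, induction down the tree shows that every seed-free unit has a silent input, and hence a silent output.

A non-root committee can then contain an active node only if it or its parent contains a seed. So at most $3k+1$ committees contain active nodes, and $\mathtt{OPT}\le\nu^{O(1)}+n^22^{-\nu}$. The gap $B/\nu^{O(1)}$ exceeds $n^{1-\varepsilon}$ when the exponent of $B$ is large enough. $\square$

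### 4.2. Every Non-IC Rule Loses the Ratio $1-1/e$

We use a switch to penalize elements that are covered more than once. The following property of Feige's reduction is essentially known (Feige, 1998; Guruswami & Trevisan, 2005). We include a proof because we need both bounds on the same instances.

**Lemma 4.1.** *For every $\varepsilon>0$, it is NP-hard to distinguish set systems in which some $k$ sets partition the universe from those in which any $k$ or fewer sets cover at most a $1-1/e+\varepsilon$ fraction of it, and cover at most a $1/e+\varepsilon$ fraction exactly once.*

*Proof.* We use Proposition 3.2 of Barman et al. (2021). For fixed $q\ge2$ and $\delta>0$, there is a constant $R$ for which the following problem is NP-hard. The input is a regular $q$-uniform hypergraph $(W,\mathcal E)$ with maps $\pi_{E,v}$ from labels to $[R]$, for $v\in E\in\mathcal E$. One must distinguish two cases:

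- Some labeling of $W$ gives all vertices of each hyperedge the same image.
- Under every labeling, at most a $\delta$ fraction of hyperedges have two vertices with the same image.

Let the universe be $\mathcal E\times[q]^R$, and let $k=|W|$. The set $T_{v,\ell}$ contains $(E,x)$ if $v$ is the $i$-th vertex of $E$ and $x_{\pi_{E,v}(\ell)}=i$. In the first case, the labeling selects a partition.

In the second case, let $\delta=\xi^3/q^2$ with $\xi=\varepsilon/3$. A choice of at most $k$ sets gives each vertex a list of labels. Let $m_E$ be the total length of the lists on $E$. By regularity its mean is at most $q$, so $m_E>q/\xi$ for at most a $\xi$ fraction of hyperedges.

Suppose that $m_E\le q/\xi$ and that two vertices of $E$ have listed labels with the same image. Labels drawn at random from the lists then agree on $E$ with probability at least $(\xi/q)^2$. Such hyperedges therefore also form at most a $\xi$ fraction.

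On every remaining hyperedge, each image comes from just one vertex. For uniform $x$, let $Z$ count the images at which $x$ equals the index of that vertex. Then $Z\sim\mathrm{Bin}(m,1/q)$ for some $m\le m_E$. Coverage of $(E,x)$ requires $Z\ge1$, and coverage exactly once requires $Z=1$.

By concavity, the covered fraction is at most $1-(1-1/q)^q+2\xi$. Also $\Pr(Z=1)\le\frac q{q-1}\cdot\frac mq e^{-m/q}\le\frac q{(q-1)e}$. Taking $q$ large finishes the proof. $\square$

*Proof of Theorem 1.3.* For a non-IC rule, some set of in-neighbors gives different responses when it fires together and when it fires one at a time. We thus have a switch with responses $a<b$.

Take an instance of Lemma 4.1 and create a node for each set. Give each element $L$ copies of the switch, and let each output feed $L$ private OR nodes. In every copy, each set containing the element feeds $y$ through a coin of probability $1$, and feeds $x$ through its own fair coin.

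If $j\ge1$ of these sets are seeded, the response is $w_j=a+(b-a)2^{-j}$. Put $w_0=0$. Seeds outside the set nodes affect at most $k$ copies. So if element $u$ lies in $j(u)$ seeded sets, the spread is $L^2\sum_uw_{j(u)}$, up to an error of $L$ times a fixed polynomial in the size of the set system. We choose $L$ polynomially large, so that this error is negligible.

A partition earns $w_1$ per element. In the other case, $w_j\le w_2<w_1$ for $j\ge2$, so the average response is at most

$$w_2(1-1/e)+(w_1-w_2)/e+\varepsilon w_1=w_1(1-1/e+\varepsilon)-(w_1-w_2)(1-2/e).$$

The theorem follows by taking $\varepsilon$ small. $\square$

### 4.3. Nonlinear Dose–Response Laws

*Proof of Theorem 1.4(b).* We show that the timing ratio exceeds $4$. If $h(j)>4jh(1)$ for some $j$, a single node of arity $j$ shows this for small $\eta$.

Otherwise $h(1)>0$, and after rescaling we have $h(1)=1$ and $h(j)\le4j$. Let $H(z)=\mathbb E\,h(\mathrm{Poi}(z))$. The coefficients of the series $e^zH(z)$ determine $h$, so $H(z)\ne z$ for some $z>0$.

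Build a complete tree of depth $\ell$, directed toward the root, with in-degree $d=\lceil z/(\eta H(z))\rceil$. Its internal nodes follow the given rule. Its leaves are coins of probability $\eta H(z)$, each with its own input. We let $\eta\to0$ with $\ell$ fixed.

If all inputs fire together, every tree node fires with probability $(1+o(1))\eta H(z)$. Indeed, if this holds for the children of a node, then the number $X$ of firing children converges to $\mathrm{Poi}(z)$ and has bounded second moment. Hence

$$\mathbb E\big[1-e^{-\eta h(X)}\big]=\eta\,\mathbb Eh(X)+O(\eta^2)=(1+o(1))\,\eta H(z).$$

If the inputs fire at distinct times, two children of a node never fire together. The firing probabilities $q_i$ at height $i$ then satisfy

$$q_{i+1}=1-\big(1-q_i(1-e^{-\eta})\big)^d=(1+o(1))\,q_i\,z/H(z).$$

The ratio of the two responses tends to $(z/H(z))^\ell$, which lies outside $[1/4,4]$ for large $\ell$. $\square$

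### 4.4. The Optimistic Model

*Proof of Theorem 1.5(a).* Let $Q(A)=1-e^{-\sqrt{|A|}/50}$, with arity $36$, and consider the family consisting of $Q$, OR nodes and coins. Separate and simultaneous exposures give responses in the ratio $(1-e^{-0.72})/(1-e^{-0.12})>4.5$. Remark 3.3 and Section 4.1 therefore give hard acyclic networks of bounded in-degree.

With $\widehat{\boldsymbol\theta}_v=0$ and $\mathbf M_v=(\beta/\eta_v)^2\mathbf I$, equation (1) becomes $1-e^{-\eta_v\sqrt{|A|}}$. This realizes $Q$ exactly, and realizes each coin and OR node to within $n^{-4}$. A cascade makes at most one activation attempt per edge, so every spread changes by $o(1)$. $\square$

*Proof of Theorem 1.5(b).* **Upper bound.** Let $\eta_{uv}$ denote the widths. Let $f_0$ and $f_1$ be the IC spreads with edge probabilities $1-e^{-\widehat\theta_{uv}}$ and $1-e^{-\widehat\theta_{uv}-\eta_{uv}}$. By the triangle inequality, (1) lies between the two corresponding IC rules.

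This implies $f_0\le f\le f_1$. To see why, draw the live edges of either IC model. An attempt by $A$ on $v$ involves only edges that no earlier attempt used. We can therefore couple it with the event that some edge from $A$ to $v$ is live. For $f_0$, the resulting active set is closed under live edges. For $f_1$, it is contained in the reachable set.

In the model of $f_1$, split each edge into an independent base edge and bonus edge. Every active node is reachable by base edges from a seed or from the head of a live bonus edge. Thus

$$f_1(S)\le f_0(S)+\mu\max_vf_0(\{v\}),\qquad\mu=\sum_{(u,v)}\eta_{uv}=O(n^{1-c}).$$

Greedy on $f_0$ is consequently an $O(1+\mu)$-approximation for $f$.

**Lower bound.** Start from the network of $Q$-nodes, coins and OR nodes in part (a), and let $n_0$ be its size. Insert a private OR node after every node, which halves the speed of the cascade. Both cases of Section 4.1 remain valid. The first is simulated exactly. The second uses correctness of a gate only when at most one of its inputs fires.

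Put $m=\lceil(3n_0)^{c/(1-c)}\rceil$. Replace each $Q$-node by $m$ parallel nodes with rule $1-e^{-\sqrt{|A|}/(50m)}$, all feeding its private OR node. The law of that OR node's firing time is unchanged. Also attach $m$ private OR nodes to one output of each committee. Realize coins and OR nodes through $\widehat{\boldsymbol\theta}$, with errors and widths at most $n^{-4}$.

The new network has $n\le3mn_0$ nodes and $O(n)$ edges. All widths are at most $n^{-c}$, since $m\ge n^c$. The two cases give $\mathtt{OPT}\ge mB/2$ and $\mathtt{OPT}\le m\nu^{O(1)}$. Since $n^{1-c}=O(n_0)$, the gap exceeds $n^{1-c-\varepsilon}$ when the exponent of $B$ is large enough. $\square$

## 5. Conclusion

Set-level influence maximization admits either a universal constant-factor approximation or, unless P = NP, essentially none. Only IC rules retain the ratio $1-1/e$. Set-level confidence bonuses fall on the hard side, and on sparse graphs no efficient oracle does substantially better in the worst case than one that discards them.

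The main remaining question is whether a rule that is very close to IC, but not equal to it, can be tame. If so, there are exactly three regimes. If not, Theorem 1.2 makes every non-IC family $n^{1-\varepsilon}$-hard.

## References

Agarwal, A., Deolankar, V., and Ghuge, R. Efficient online influence maximization under the independent cascade model with node-level feedback. *ICML*, 2026.

Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. *STACS*, 2021. arXiv:2010.00970.

Das, A. and Kempe, D. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

Erkol, Ş., Mazzilli, D., and Radicchi, F. Effective submodularity of influence maximization on temporal networks. *Physical Review E*, 106:034301, 2022.

Feige, U. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 1998.

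Greenwood, M. On the statistical measure of infectiousness. *Journal of Hygiene*, 1931.

Guruswami, V. and Trevisan, L. The complexity of making unique choices: Approximating 1-in-$k$ SAT. *APPROX*, 2005.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.

Kempe, D., Kleinberg, J., and Tardos, É. Influential nodes in a diffusion model for social networks. *ICALP*, 2005.

Li, Q., Chen, W., Sun, X., and Zhang, J. Influence maximization with $\varepsilon$-almost submodular threshold functions. *NeurIPS*, 2017.

Moore, E. F. and Shannon, C. E. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.

Mossel, E. and Roch, S. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*, 2010.

Pasteris, S., Rumi, A., Vitale, F., and Cesa-Bianchi, N. Sum-max submodular bandits. *AISTATS*, 2024.

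Schoenebeck, G. and Tao, B. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

## A. Further Related Work

**Nonsubmodular Thresholds.** Kempe et al. (2003) obtain $n^{1-\varepsilon}$-hardness when nodes may compute AND directly. Li et al. (2017) and Schoenebeck & Tao (2017) build probabilistic AND gates from slightly nonsubmodular threshold functions, and we take from them the plan of amplifying a local effect into a gate. Schoenebeck and Tao give all nodes the same rule, whereas we also allow OR nodes and coins, so our results do not subsume theirs. Error reduction by self-composition goes back to Moore & Shannon (1956).

**Timing and Staged Cascades.** Erkol et al. (2022) study failures of submodularity on networks whose edges change over time. Our networks are static. Running a cascade in stages is a device of Kempe et al. (2005) and Mossel & Roch (2010), in whose models it leaves the outcome unchanged. The greedy recursion at the end of the proof of Theorem 1.2(a) follows the submodularity-ratio analysis of Das & Kempe (2011).
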